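# Multiphase-Linear Ranking Functions Are Complete for Linear-Arithmetic Transition Invariants of Rational and Real Single-Path Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-path linear-constraint (SLC) loop is a conjunction of non-strict linear inequalities between the current and next values of its variables. Multiphase-linear ranking functions (MΦRFs) are a simple template for proving that such a loop terminates from every state. We determine exactly how much this template can prove.

Over the rationals and the reals, the transitive closure of an SLC loop is covered by finitely many well-founded relations definable in linear arithmetic if and only if the loop has an MΦRF. No ranking function is assumed for the covering relations. Over the reals, the same holds for relations defined by Boolean combinations of inequalities $p(\mathbf x)+q(\mathbf x')\ge0$, with polynomials $p,q$ of any degree. Consequently, piecewise-linear lexicographic ranking functions, unrolling, and auxiliary variables described in linear arithmetic prove no further loops terminating. Together with a theorem of Zhao, Zhao and Gan, this shows that the existence of such a proof is coNP-complete. Over the integers, we show that it is undecidable.

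## 1 Introduction

An automatic termination prover looks for its argument in a restricted language. When it fails, one would like to know whether a longer search could have helped, or whether the language contains no proof at all. This question has been studied for many individual templates of ranking functions. Here we study it for an entire language, that of linear arithmetic.

We consider *single-path linear-constraint loops* (SLC loops), such as

$$\texttt{while } (x_1\ge x_2,\ x_2\ge 1)\ \texttt{ do }\ x_1'=2x_1,\ x_2'=3x_2. \tag{1}$$

Primed variables refer to the next state. The update may contain inequalities, so a loop may be nondeterministic. All inequalities in a loop are non-strict, and termination means termination from every state.

A *multiphase-linear ranking function* (MΦRF) is a tuple of affine functions. The first always decreases, and each of the others takes over once its predecessors have become negative. For SLC loops, MΦRFs are as powerful as lexicographic-linear ranking functions and imply linear iteration bounds [2]. Ben-Amram, Doménech and Genaim [1] characterized them by a linear system built from the *displacement polyhedron* of the loop. They left open whether existence is decidable without a bound on the length of the tuple. Genaim [8] has settled this for affine loops, and Zhao, Zhao and Gan [19] have shown that the general problem is coNP-complete.

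Loop (1) terminates but has no MΦRF [12]. A prover has many ways to continue. It can split the state space and rank the pieces separately [17], unroll the loop, or add auxiliary variables. It can also use the rule of Podelski and Rybalchenko [15]: a relation terminates if its transitive closure is contained in a finite union of well-founded relations. Such a union is a *disjunctively well-founded transition invariant* (DTI). The rule is complete when the disjuncts are arbitrary, while tools such as Terminator [6] draw them from linear arithmetic.

Our main result is that none of this goes beyond MΦRFs. Call a relation *separated* if it is a Boolean combination of inequalities $p(\mathbf x)+q(\mathbf x')\ge0$, where $p$ and $q$ are polynomials. Every relation definable in linear arithmetic is separated.

> **Main result** (Theorem 4.2). An SLC loop over the reals has a DTI with separated disjuncts if and only if it has an MΦRF. Over the rationals, the same holds for disjuncts definable in linear arithmetic.

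The closest earlier result is also due to Zhao, Zhao and Gan [19, Theorem 19], and settles a conjecture from the survey [3]. It states that a rational or real loop covered by $k$ relations, each having a *linear ranking function*, has an MΦRF of depth at most $3^k$. Our disjuncts may be well-founded for any reason. For example, Loop (1) is itself an admissible disjunct, as is each of its powers.

The restriction to separated inequalities marks a sharp boundary. If products $x_ix_j'$ are admitted, then by a theorem of Karimov, Ouaknine and Worrell [10] every terminating real loop has a DTI. Polynomials of arbitrarily high degree add nothing as long as they do not mix the two states.

The proof has two steps. First, a loop without an MΦRF has an infinite run in an ordered polynomial ring, in which some indeterminates are infinitely larger than others and grow at rates greater than 1. Second, over a long stretch of this run, separated inequalities detect that these quantities grow but cannot compare their rates. We change the rates so that the run becomes a sequence of real states. The DTI then has to contain this sequence in a single disjunct.

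For integer loops the situation is different. There the existence of a DTI in linear integer (Presburger) arithmetic is undecidable (Theorem 5.1), although the existence of an MΦRF remains decidable [19].

Section 2 fixes definitions and background. Section 3 constructs the runs in polynomial rings. Section 4 proves the main result and its consequences. Section 5 treats integer loops, and Section 6 concludes and discusses related work.

## 2 Preliminaries

### 2.1 Polyhedra

A *polyhedron* is the solution set of finitely many non-strict linear inequalities. If it is nonempty, its *recession cone* is obtained by deleting the constant terms. Inequalities between vectors are read entrywise. We use four standard facts; see [16] for the first three and [9, Section 2.24] for the last.

- **(P1)** A finite system of strict and non-strict linear inequalities with rational coefficients has a rational solution if it has a real one.
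- **(P2)** Linear inequalities with real coefficients can be interpreted in any totally ordered real vector space. By Farkas' lemma, two descriptions of one polyhedron have the same solutions there. By Fourier–Motzkin elimination, every solution of the inequalities of a projection extends to a solution of the original system.
- **(P3)** (Stiemke) For a matrix $G$ over an ordered field, either some $\mathbf v$ satisfies $G\mathbf v\ge0$ and $G\mathbf v\ne0$, or some row vector $h$ with all entries positive satisfies $hG=0$.
- **(P4)** (Pólya) If $f\in\mathbb R[z]$ is positive on $(0,\infty)$, then $(1+z)^Nf$ has nonnegative coefficients for all large $N$.

### 2.2 Single-Path Linear-Constraint Loops

An SLC loop over $n$ variables is a polyhedron $\mathcal Q$ of transitions $(\mathbf x,\mathbf x')$. As in [1], we write its constraints in terms of the displacement $\mathbf x'-\mathbf x$:

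$$A\mathbf x+B(\mathbf x'-\mathbf x)+\mathbf c\ \ge\ 0. \tag{2}$$

The coefficients are rational, and states range over $\mathbb R^n$, $\mathbb Q^n$ or $\mathbb Z^n$. Only in Section 3 do we also allow real coefficients in (2).

For a relation $T$, we write $T^j$ for the set of pairs joined by a path of $j$ transitions, and $T^+=\bigcup_{j\ge1}T^j$. The composition $T\circ S$ is a $T$-step followed by an $S$-step. A state is *enabled* if it has a successor. A relation is *well-founded*, or *terminating*, if it has no infinite run.

### 2.3 Multi-Phase Ranking Functions

**Definition 2.1.** A tuple $\langle\rho_1,\dots,\rho_d\rangle$ of affine functions with rational coefficients is an MΦRF of depth $d$ for $\mathcal Q$ if every transition $(\mathbf x,\mathbf x')$ has an index $i$ such that

$$\rho_j(\mathbf x)-\rho_j(\mathbf x')\ge1\ \ (j\le i),\qquad \rho_i(\mathbf x)\ge0,\qquad \rho_j(\mathbf x)\le0\ \ (j<i). \tag{3}$$

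By (P1), it makes no difference whether this is required of the rational or the real transitions.

**Definition 2.2.** A *$d$-chain* of $\mathcal Q$ is a sequence $\mathbf w_0,\dots,\mathbf w_{d+1}\in\mathbb R^n$ with

$$A\mathbf w_0+B\mathbf w_1+\mathbf c\ge0,\qquad A\mathbf w_j+B\mathbf w_{j+1}\ge0\quad(1\le j\le d).$$

Equivalently, $(\mathbf w_0,\mathbf w_0+\mathbf w_1)\in\mathcal Q$, and each $(\mathbf w_j,\mathbf w_j+\mathbf w_{j+1})$ with $1\le j\le d$ lies in the recession cone of $\mathcal Q$. Our starting point is the following result.

**LEMMA 2.3** ([1, Section 5]). *A rational or real SLC loop has an MΦRF of depth at most $d$ if and only if it has no $d$-chain.*

### 2.4 Transition Invariants

A *DTI* for $\mathcal Q$ is a finite family of well-founded relations, its *disjuncts*, whose union contains $\mathcal Q^+$.

For $\mathbb K\in\{\mathbb Q,\mathbb R\}$, a subset of $\mathbb K^m$ is *semilinear* if it is a Boolean combination of linear inequalities with coefficients in $\mathbb K$. By quantifier elimination, these are exactly the sets definable in first-order linear arithmetic over $\mathbb K$.

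A polynomial in $(\mathbf x,\mathbf x')$ is *separated* if it has the form $p(\mathbf x)+q(\mathbf x')$. A relation on $\mathbb R^n$ is *separated* if membership is determined by the signs of finitely many separated real polynomials.

**LEMMA 2.4.** *A loop with an MΦRF is contained in a transitive, well-founded, semilinear relation.*

*Proof.* Let $W$ consist of all pairs that satisfy (3) for some $i$. Suppose $(\mathbf x,\mathbf x')$ has index $i$ and $(\mathbf x',\mathbf x'')$ has index $i'$. For $j<i$ we have $\rho_j(\mathbf x')\le-1$, so $i'\ge i$. Hence $(\mathbf x,\mathbf x'')$ satisfies (3) with index $i$, and $W$ is transitive.

Along an infinite run of $W$ the index would be nondecreasing, and so eventually equal to some $i$. Then $\rho_i$ would stay nonnegative while dropping by at least 1 at each step, which is impossible. ∎

## 3 Loops without MΦRFs have formal runs

Loop (1) stops because $x_2$ eventually overtakes $x_1$. If $x_1$ were infinitely larger than $x_2$, it would run forever. In this section we show that every loop without an MΦRF has an infinite run of this kind.

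### 3.1 Formal runs

Let $\mathcal P_r=\mathbb R[t_0,t_1,\dots,t_r]$. Order its monomials lexicographically, comparing the exponent of $t_r$ first and that of $t_0$ last. The *sign* of a nonzero polynomial is the sign of the coefficient of its largest monomial. This makes $\mathcal P_r$ a totally ordered ring, in which $t_0$ exceeds every real number and $t_i$ exceeds every element of $\mathcal P_{i-1}$.

Given real *rates* $\lambda_1,\dots,\lambda_r>1$, the associated *shift* is the $\mathbb R$-algebra automorphism

$$\sigma(t_0)=t_0+1,\qquad \sigma(t_i)=\lambda_it_i\quad(1\le i\le r).$$

If $F$ has leading term $\gamma\,t_0^{e_0}\cdots t_r^{e_r}$, then $\sigma F$ has the same leading monomial, with coefficient $\gamma\lambda_1^{e_1}\cdots\lambda_r^{e_r}$. Thus $\sigma$ preserves signs.

**Definition 3.1.** A *formal run* of $\mathcal Q$ consists of a shift $\sigma$ on some $\mathcal P_r$, with $r\ge0$, and a vector $X\in\mathcal P_r^n$ such that $(X,\sigma X)$ satisfies (2).

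Since $\sigma$ preserves signs, every pair $(\sigma^jX,\sigma^{j+1}X)$ then satisfies (2).

**EXAMPLE 3.2.** Loop (1) has the formal run $X=(t_2,t_1)$, with $\lambda_1=3$ and $\lambda_2=2$. The larger indeterminate has the smaller rate. This is how a terminating loop can have a formal run.

### 3.2 Loops without expanding directions

Let $\mathcal Q$ be nonempty. A vector $\mathbf v\ne0$ is an *expanding direction* if $(\mathbf v,\lambda\mathbf v)$ lies in the recession cone of $\mathcal Q$ for some real $\lambda>1$. Put $G(z)=A+zB$. The condition says that $G(z)\mathbf v\ge0$ for some $z>0$.

**LEMMA 3.3.** *If $n\ge1$ and $\mathcal Q$ has no expanding direction, there is a row vector $h(z)$ with $h(z)G(z)=0$ whose entries are nonzero polynomials with nonnegative coefficients.*

*Proof.* Call a polynomial row vector $h$ with $hG=0$ a *syzygy*. Call it positive on a set if all its entries are positive there. By (P4), it suffices to find a syzygy that is positive on $(0,\infty)$.

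*Near a point $z_0>0$.* By (P3) there is a positive row vector $h_0$ with $h_0G(z_0)=0$. The matrix $G(z_0)$ has trivial kernel, since a nonzero kernel vector would be an expanding direction. Put $S=G^{\mathsf T}G$. Then

$$h_0\bigl(\det(S)\,I-G\operatorname{adj}(S)\,G^{\mathsf T}\bigr)$$

is a syzygy. Its value at $z_0$ is $\det(S(z_0))\,h_0$, so it is positive near $z_0$.

*Near $0$ and near $\infty$.* Order the field $\mathbb R(z)$ by the sign at small positive $z$. The first alternative of (P3) would give an expanding direction after substituting a small real $z$. So the second alternative holds. Multiplying by the square of a common denominator gives a syzygy that is positive on some interval $(0,b)$. Ordering $\mathbb R(z)$ by the sign at large $z$ gives, in the same way, a syzygy that is positive on some $[a,\infty)$.

*Gluing.* Suppose $h$ is positive on $(0,b)$ and $h'$ is positive on $J$. Here $J$ is $[a,b']$ or $[a,\infty)$, with $0<a<b$ and $b\in J$. Choose $a<\gamma<b_1<b$, and let $k$ bound the degrees of the entries of $h$. We claim that $h+(z/\gamma)^Nh'$ is positive on $(0,b)\cup J$ for large $N$.

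- On $[a,b_1]$ both summands are positive.
- On $(0,a]$ each entry of $h$ is at least a positive constant times $z^k$, and $h'$ is bounded. Also $(z/\gamma)^N\le(z/\gamma)^k(a/\gamma)^{N-k}$. So the first summand dominates.
- On $J\cap[b_1,\infty)$ each entry of $h'$ is at least a positive constant, and $h=O(z^k)$. Also $(z/\gamma)^N\ge(z/\gamma)^k(b_1/\gamma)^{N-k}$. So the second summand dominates.

Let $b^*>0$ be the supremum of those $b$ for which some syzygy is positive on $(0,b)$. If $b^*$ were finite, gluing with a syzygy positive near $b^*$ would exceed it. Hence $b^*=\infty$. One more gluing, with the syzygy positive near $\infty$, completes the proof. ∎

**LEMMA 3.4.** *If $\mathcal Q$ has a $d$-chain for every $d$ and has no expanding direction, then it has a formal run in $\mathcal P_0$.*

*Proof.* The case $n=0$ is trivial. Otherwise write the vector of Lemma 3.3 as $h=\sum_{l=0}^Dh_lz^l$. Take a $d$-chain with $d=2D+n$, and put $\mathbf s_j=A\mathbf w_j+B\mathbf w_{j+1}\ge0$ for $1\le j\le d$.

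The identity $hG=0$ says that $h_lA+h_{l-1}B=0$ for $0\le l\le D+1$, where $h_{-1}=h_{D+1}=0$. Therefore

$$\sum_{l=0}^Dh_l\,\mathbf s_{j+l}=0\qquad(1\le j\le D+n).$$

All terms are nonnegative, and each coordinate is positive in some $h_l$. It follows that $\mathbf s_j=0$ for $D+1\le j\le D+n$.

Call a sequence $\mathbf u_0,\dots,\mathbf u_k$ a *null path* if $A\mathbf u_j+B\mathbf u_{j+1}=0$ for all $j<k$. Let $V_k$ be the subspace of last elements of null paths with $k$ steps. These subspaces decrease, and $V_k$ determines $V_{k+1}$. Hence $V_k=V_n$ for all $k\ge n$.

Put $L=D+n+1$. We have shown that $\mathbf w_L\in V_n=V_L$, so there is a null path $\mathbf u_0,\dots,\mathbf u_L$ with $\mathbf u_L=\mathbf w_L$. Let $\hat{\mathbf w}_j=\mathbf w_j-\mathbf u_j$, so that $\hat{\mathbf w}_L=0$, and define

$$X=\sum_{j=0}^{L-1}\binom{t_0}{j}\hat{\mathbf w}_j .$$

Pascal's rule gives $\sigma X-X=\sum_{j=0}^{L-1}\binom{t_0}{j}\hat{\mathbf w}_{j+1}$. Thus

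$$AX+B(\sigma X-X)+\mathbf c=(A\mathbf w_0+B\mathbf w_1+\mathbf c)+\sum_{j=1}^{L-1}\binom{t_0}{j}\mathbf s_j\ \ge\ 0. \qquad ∎$$

### 3.3 The general case

**LEMMA 3.5.** *If $\mathcal Q$ has a $d$-chain for every $d$, then it has a formal run.*

*Proof.* We use induction on $n$, allowing real coefficients. By Lemma 3.4, we may assume that $\mathcal Q$ has an expanding direction $\mathbf v$, with rate $\lambda>1$. After a linear change of coordinates, $\mathbf v$ is the last unit vector.

Let $\bar{\mathcal Q}$ be the projection of $\mathcal Q$ that forgets the last coordinate of both states. Projection maps transitions to transitions and recession directions to recession directions. So $\bar{\mathcal Q}$ has a $d$-chain for every $d$, and by induction it has a formal run $U\in\mathcal P_r^{n-1}$. By (P2), there are $a,b\in\mathcal P_r$ such that $((U,a),(\sigma U,b))$ satisfies the constraints of $\mathcal Q$.

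The linear operator $\sigma-\lambda$ is surjective on $\mathcal P_r$. Indeed, let $M$ be a monomial in $t_1,\dots,t_r$, with $\sigma M=\kappa M$. The operator acts on $M\cdot\mathbb R[t_0]$ by

$$f(t_0)\mapsto\kappa f(t_0+1)-\lambda f(t_0).$$

If $\kappa\ne\lambda$, this map preserves degrees and is bijective. If $\kappa=\lambda$, it is a nonzero multiple of the difference operator, which is surjective.

Choose $Y_0\in\mathcal P_r$ with $\sigma Y_0-\lambda Y_0=b-\lambda a$. Adjoin an indeterminate $t_{r+1}$ with rate $\lambda$, and put $Y=Y_0+t_{r+1}$. Then $Y-a>0$ and $\sigma Y=b+\lambda(Y-a)$. Therefore

$$\bigl((U,Y),(\sigma U,\sigma Y)\bigr)=\bigl((U,a),(\sigma U,b)\bigr)+(Y-a)\,(\mathbf v,\lambda\mathbf v).$$

The right side is a solution of the constraints plus a positive multiple of a recession direction. So $(U,Y)$ is a formal run of $\mathcal Q$. ∎

## 4 Termination proofs for which MΦRFs are sufficient

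### 4.1 Transition invariants

The next lemma is the core of the argument. It produces an infinite sequence that need not be a run of the loop. However, a given finite set of separated polynomials cannot distinguish its steps from a genuine path.

**LEMMA 4.1.** *Let $\mathcal Q$ be an SLC loop with a formal run, and let $s_1,\dots,s_m$ be separated polynomials. For every sufficiently large $j$ there are a real pair $(\mathbf a,\mathbf b)\in\mathcal Q^j$ and an infinite sequence $\mathbf y_0,\mathbf y_1,\dots$ in $\mathbb R^n$ such that*

$$\operatorname{sign}s_l(\mathbf y_i,\mathbf y_{i+1})=\operatorname{sign}s_l(\mathbf a,\mathbf b)\qquad\text{for all } l \text{ and } i.$$

*If the $s_l$ are affine with rational coefficients, then the path from $\mathbf a$ to $\mathbf b$ and all the $\mathbf y_i$ can be chosen rational.*

*Proof.* Let $X\in\mathcal P_r^n$ be the formal run, with shift $\sigma$. Write $s_l=p_l(\mathbf x)+q_l(\mathbf x')$, and put $P_l=p_l(X)$ and $R_l=q_l(X)$.

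*New rates.* Choose an integer $E\ge2$ greater than every exponent occurring in $X$, the $P_l$ and the $R_l$. Let $\mu_i=2^{E^i}$, and let $\tau$ be the shift with rates $\mu_1,\dots,\mu_r$. For $k\in\mathbb N$ define the homomorphism

$$\operatorname{ev}_k(F)=F(k,\mu_1^k,\dots,\mu_r^k).$$

It satisfies $\operatorname{ev}_k(\tau^jF)=\operatorname{ev}_{k+j}(F)$.

A monomial $t_0^{e_0}\cdots t_r^{e_r}$ evaluates to $k^{e_0}\,2^{k(e_1E+\dots+e_rE^r)}$. Among monomials with exponents below $E$, a larger one therefore grows strictly faster. So if all exponents in $F$ are below $E$, then

$$\operatorname{sign}\operatorname{ev}_k(F)=\operatorname{sign}F\qquad\text{for all large }k. \tag{4}$$

Shifts do not increase exponents, so (4) applies to every polynomial used below.

*The rates cannot be distinguished.* We claim that for all large $j$ and all $l$,

$$\operatorname{sign}(P_l+\sigma^jR_l)=\operatorname{sign}(P_l+\tau^jR_l). \tag{5}$$

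If $R_l\in\mathbb R[t_0]$, the two polynomials are equal. Otherwise the leading term $\gamma M$ of $R_l$ involves some $t_i$ with $i\ge1$. The leading terms of $\sigma^jR_l$ and $\tau^jR_l$ are then $\gamma\kappa^jM$ and $\gamma\theta^jM$, for constants $\kappa,\theta>1$. There are two cases.

- If $P_l$ contains a monomial larger than $M$, both sums have the sign of $P_l$.
- If it does not, then for large $j$ both sums have leading monomial $M$, with a coefficient of the same sign as $\gamma$.

This proves (5). Fix such a $j$.

*The genuine path.* Consecutive elements of $X,\sigma X,\dots,\sigma^jX$ satisfy (2). By (4), for large $k$ their images under $\operatorname{ev}_k$ form a real path of $\mathcal Q$. Its endpoints satisfy

$$s_l(\mathbf a,\mathbf b)=\operatorname{ev}_k(P_l+\sigma^jR_l).$$

For large $k$ this has the sign on the left of (5).

*The infinite sequence.* Put $\mathbf y_i=\operatorname{ev}_{k+ij}(X)$. Then

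$$s_l(\mathbf y_i,\mathbf y_{i+1})=\operatorname{ev}_{k+ij}(P_l+\tau^jR_l).$$

For large $k$ and all $i$, this has the sign on the right of (5).

*Rationality.* Suppose the $s_l$ are affine and rational. By (P1), the path can be replaced by a rational one on whose endpoints the $s_l$ have the same signs.

For the sequence, recall that the $\mu_i$ are integers. So every coefficient of $p_l(X)+\tau^jq_l(X)$ is a rational affine function of the finitely many coefficients of $X$. By (P1), we can replace the coefficients of $X$ by rational numbers without changing the sign of any of these functions. Using the resulting vector to define the $\mathbf y_i$, with $k$ large enough, gives a rational sequence with the same signs. ∎

**THEOREM 4.2.** *An SLC loop $\mathcal Q$ over the reals has a DTI with separated disjuncts if and only if it has an MΦRF. An SLC loop over the rationals has a DTI with semilinear disjuncts if and only if it has an MΦRF.*

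*In both cases, an MΦRF exists even if the union of the disjuncts is only assumed to contain $\mathcal Q^j$ for infinitely many $j$.*

*Proof.* An MΦRF gives a DTI with one semilinear disjunct by Lemma 2.4.

Conversely, let $T_1,\dots,T_k$ be well-founded relations of the stated kind whose union contains $\mathcal Q^j$ for infinitely many $j$. Suppose $\mathcal Q$ has no MΦRF. By Lemmas 2.3 and 3.5, it has a formal run.

Apply Lemma 4.1 to all the polynomials defining $T_1,\dots,T_k$, with a large $j$ for which $\mathcal Q^j$ is covered. Over the rationals, use its last sentence. The pair $(\mathbf a,\mathbf b)$ belongs to some $T_l$. Membership depends only on signs, so every $(\mathbf y_i,\mathbf y_{i+1})$ belongs to the same $T_l$. This contradicts its well-foundedness. ∎

The argument also shows that a loop with a formal run has no MΦRF. Thus every rational or real SLC loop has exactly one of the two.

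### 4.2 Other forms of proof

An *infinite clique* of $T$ is a sequence $\mathbf x_0,\mathbf x_1,\dots$, with repetitions allowed, such that $(\mathbf x_i,\mathbf x_j)\in T$ whenever $i<j$. Excluding such cliques in a transition invariant is the termination test based on Ramsey quantifiers [4].

**Corollary 4.3.** *For an SLC loop $\mathcal Q$ over $\mathbb K\in\{\mathbb Q,\mathbb R\}$, the following are equivalent.*

- *(a) $\mathcal Q$ has an MΦRF.*
- *(b) $\mathcal Q$ has a DTI with semilinear disjuncts.*
- *(c) Some power $\mathcal Q^m$, with $m\ge1$, is contained in a transitive, well-founded, semilinear relation.*
- *(d) Some semilinear $T$ with $\mathcal Q\subseteq T$ and $T\circ\mathcal Q\subseteq T$ has no infinite clique.*
- *(e) There are a transitive, well-founded, semilinear relation $\succ$ on some $\mathbb K^p$ and a semilinear $S\subseteq\mathbb K^n\times\mathbb K^p$ with two properties. Every enabled state $\mathbf x$ has some $\mathbf g$ with $S(\mathbf x,\mathbf g)$. Whenever $S(\mathbf x,\mathbf g)$ and $\mathcal Q(\mathbf x,\mathbf x')$ hold, there is $\mathbf g'$ with $\mathbf g\succ\mathbf g'$ and $S(\mathbf x',\mathbf g')$.*

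Condition (c) allows unrolling. In (e), the auxiliary variables $\mathbf g$ can hold counters, earlier states, or the location in a refined control-flow graph.

*Proof.* The relation of Lemma 2.4 shows that (a) implies all the other conditions; for (e), take $S$ to be the identity. Theorem 4.2 shows that (b) implies (a). It also shows that (c) implies (a), since a transitive relation containing $\mathcal Q^m$ contains $\mathcal Q^{mi}$ for every $i\ge1$.

Given (d), define

$$W(\mathbf x,\mathbf x')\iff T(\mathbf x,\mathbf x')\ \wedge\ \forall\mathbf u\,\bigl(T(\mathbf u,\mathbf x)\to T(\mathbf u,\mathbf x')\bigr).$$

This relation is semilinear and transitive, and it contains $\mathcal Q$. An infinite run of $W$ would be an infinite clique of $T$. So (c) holds.

Given (e), define

$$W(\mathbf x,\mathbf x')\iff\exists\mathbf g\,S(\mathbf x,\mathbf g)\ \wedge\ \forall\mathbf g\,\bigl(S(\mathbf x,\mathbf g)\to\exists\mathbf g'\,(\mathbf g\succ\mathbf g'\wedge S(\mathbf x',\mathbf g'))\bigr).$$

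Again $W$ is semilinear and transitive, and it contains $\mathcal Q$. An infinite run of $W$ would yield one of $\succ$. So (c) holds. ∎

**Corollary 4.4.** *Let $\rho:\mathbb R^n\to\mathbb R^k$ be polynomial on each part of a finite semialgebraic partition. Suppose every transition of a real SLC loop has an index $i$ with*

$$\rho_i(\mathbf x)\ge0,\qquad\rho_i(\mathbf x')\le\rho_i(\mathbf x)-1,\qquad\rho_j(\mathbf x')\le\rho_j(\mathbf x)\ \ (j<i).$$

*Then the loop has an MΦRF.*

*Proof.* The pairs satisfying this condition form a separated relation. It is transitive: take the smaller of the two indices. It is well-founded: along an infinite run, consider the least index that occurs infinitely often. That component would eventually be nonincreasing, and would drop by 1 infinitely often from a nonnegative value. Now apply Theorem 4.2. ∎

Existence of an MΦRF, with no bound on its depth, is coNP-complete for rational and real SLC loops [19]. This gives the following.

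**Corollary 4.5.** *Over the rationals and the reals, deciding any of the conditions (b)–(e) for a given SLC loop is coNP-complete. So is deciding whether a real SLC loop has a DTI with separated disjuncts.*

### 4.3 The assumptions are needed

*Separation.* Theorem 1 of [10] gives the following for every terminating real SLC loop. There is a partition of $\mathbb R^n$ into semilinear regions $C_1,\dots,C_l$ such that no transition leads to an earlier region. On each $C_i$ there are affine functions $f_i\ge0$ and $g_i\ge1$ such that $f_i/g_i$ drops by at least 1 on every transition within $C_i$.

The relation "later region, or same region and the ratio has dropped by at least 1" is then transitive and well-founded. Its only nonlinear conditions are

$$f_i(\mathbf x)g_i(\mathbf x')-f_i(\mathbf x')g_i(\mathbf x)\ge g_i(\mathbf x)g_i(\mathbf x').$$

So adding the monomials $x_ix_j'$ to linear arithmetic suffices for every terminating real loop, including Loop (1).

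**EXAMPLE 4.6** (strict constraints). The relation $x_1\ge0,\ x_2'=x_2>0,\ x_1'\le x_1-x_2$ is transitive, well-founded and semilinear. It has no MΦRF. Its displacements can be arbitrarily small, whereas $\rho_1$ must drop by 1 on every transition.

**EXAMPLE 4.7** (inductiveness in (d)). Consider

$$\texttt{while } (x_1\ge x_2\ge x_3\ge1)\ \texttt{ do }\ x_1'=2x_1,\ x_2'=4x_2,\ x_3'=2x_3.$$

It has the formal run $(t_3,t_2,t_1)$ with rates $2,4,2$, so it has no MΦRF. A path of $j$ steps requires $x_1\ge2^{j-1}x_2\ge 2^{j-1}x_3$. Hence its transitive closure lies in the semilinear relation $2\le2x_3\le x_3'\le2x_1$, which has no infinite clique.

## 5 Integer loops

Over the integers, the natural counterpart of a semilinear relation is one definable in Presburger arithmetic. We show that no decidable termination criterion can match the resulting proofs.

**THEOREM 5.1.** *No decidable set of integer SLC loops contains only terminating loops and contains every loop that has a Presburger-definable ranking function into $\mathbb N$. Consequently, each of the conditions (b)–(e) of Corollary 4.3 is undecidable over the integers, when "semilinear" is read as "Presburger-definable".*

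Integer termination itself is known to be undecidable [11, 19]. For this theorem we need a reduction whose terminating instances also have Presburger proofs.

We simulate a machine so that every incorrect step is detected after a bounded delay. When the machine rejects, the relevant reachable sets are then finite. Arbitrary initial states are handled by the two-budget device of [19, Section 2.1], which builds on [18]. Our test for incorrect steps uses a perfect square of exponentials, as does the clock of [11].

### 5.1 The construction

A *division machine* has finitely many working states, an initial working state $q_0$, and two final states, *accept* and *reject*. Each working state $q$ has integers $d_q\ge1$ and $a_q\ge0$. For each $0\le r<d_q$ it also has an integer $b_{q,r}\ge0$ and a next state $\delta(q,r)$. The machine starts in $(q_0,1)$ and moves by

$$(q,\ kd_q+r)\ \longmapsto\ (\delta(q,r),\ ka_q+b_{q,r}).$$

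Storing two counters as $2^i3^j$, such a machine can increment, test and decrement either counter [13]. Hence no decidable set contains all rejecting machines and no accepting machine.

We carry out a move in small steps on a pair $(c,\bar c)$, which starts as $(kd_q+r,0)$. While $c\ge d_q$, replace it by $(c-d_q,\bar c+a_q)$. When $c=r<d_q$, go to $\delta(q,r)$ with the pair $(\bar c+b_{q,r},0)$. The pair is encoded by

$$[c,\bar c]=(1,\ 3^{-c},\ 9^{-c},\ 3^{-\bar c},\ 9^{-\bar c}).$$

For a vector $v=(m,y,z,\bar y,\bar z)$, call $m=m(v)$ its *mass*. Let $\mathcal B$ be the cone $0\le y,z,\bar y,\bar z\le m$. For $c\in\mathbb N$ define

$$\ell_c(v)=z-2\cdot3^{-c}y+9^{-c}m.$$

Then $\ell_c([c',\bar c])=(3^{-c'}-3^{-c})^2$, and $\ell_c(v)\le2m(v)$ on $\mathcal B$.

Form a graph whose vertices are two copies of the working states, two further vertices $H_1,H_2$, and a sink. Each edge $e$ has a polyhedral cone $C_e\subseteq\mathcal B$ and a mass-preserving linear map $L_e$. The edges for copy $i\in\{1,2\}$ are as follows.

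- The *repeat edge* goes from $q$ to $q$. Its cone imposes $\ell_r(v)\ge9^{-d_q}m$ for all $r<d_q$. Its map is $\operatorname{diag}(1,3^{d_q},9^{d_q},3^{-a_q},9^{-a_q})$.
- The *exit edge* $(q,r)$ goes from $q$ to $\delta(q,r)$. Here *accept* stands for $H_{3-i}$ and *reject* for the sink. Its cone imposes $y=3^{-r}m$ and $z=9^{-r}m$. Its map sends $v$ to $(m,\,3^{-b_{q,r}}\bar y,\,9^{-b_{q,r}}\bar z,\,m,\,m)$.
- The edge $\mathit{wait}_i$ goes from $H_i$ to itself, and $\mathit{start}_i$ goes from $H_i$ to $q_0$. Both cones impose $y=z=\bar y=\bar z=0$. The maps are the identity and $v\mapsto m\,[1,0]$, respectively.

Let $\Gamma$ be a positive integer such that all the matrices $\Gamma L_e$ are integral.

A *configuration* $\mathbf v$ assigns an integer vector $v_e\in C_e$ to each edge, with total mass $M(\mathbf v)\ge1$. A state of the loop is a configuration together with two integer *budgets* $u_1,u_2\ge0$. The loop imposes these conditions on both the current and the next state, together with

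$$\sum_{e\text{ out of }q}v_e'=\Gamma\sum_{e\text{ into }q}L_ev_e\qquad\text{for each working vertex }q, \tag{6}$$

$$\sum_{e\text{ out of }H_i}m(v_e')\le\sum_{e\text{ into }H_i}m(v_e)\qquad(i=1,2), \tag{7}$$

$$u_i'=u_i+2-3\bigl(2M(\mathbf v)-1-m(v_{\mathit{wait}_i})\bigr)\qquad(i=1,2). \tag{8}$$

All constraints are linear and non-strict, so this is an SLC loop.

Let $\mathbf h_i$ be the configuration with mass 1 on $\mathit{wait}_i$ and nothing else. The parenthesis in (8) equals $(M-1)+(M-m(v_{\mathit{wait}_i}))$. It is a nonnegative integer, and it vanishes only at $\mathbf h_i$. So $u_i$ drops by at least 1 on every step from a configuration other than $\mathbf h_i$. A step from $\mathbf h_i$ adds 2 to $u_i$ and subtracts 1 from $u_{3-i}$.

### 5.2 Correctness

A *path of configurations* is a sequence of configurations satisfying (6) and (7), with the budgets ignored.

**LEMMA 5.2.** *Suppose all the mass of $\mathbf v^0$ lies on edges out of a working vertex $q$, and its vectors sum to $M_0[kd_q+r,0]$, with $0\le r<d_q$. Let $\mathbf v^0,\dots,\mathbf v^k$ be a path of configurations. Then the only nonzero vector of $\mathbf v^k$ is $\Gamma^kM_0[r,ka_q]$, on the exit edge $(q,r)$.*

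*Proof.* Write $d=d_q$ and $c_t=(k-t)d+r$. Divide $\mathbf v^t$ by $\Gamma^tM_0$, and define the following quantities after this normalization.

- $\alpha_t$ is the value of $\ell_{c_t}$ on the sum of the vectors on edges out of $q$.
- $\varepsilon_t$ is the mass on the exit edges of $q$.
- $\nu_t$ is the mass on edges out of vertices other than $q$.
- $\eta_t$ is the mass on edges into $q$ other than its repeat edge.

Let $t<k$. The mass outside the repeat edge of $q$ is $\nu_t+\varepsilon_t$. Of this, $\eta_t$ enters $q$. Normalized mass does not grow at any vertex, by (6) and (7). Hence

$$\nu_{t+1}+\eta_t\le\nu_t+\varepsilon_t. \tag{9}$$

Since $c_t\ge d$, a vector on an exit edge $(q,r')$ satisfies

$$\ell_{c_t}(v)=(3^{-r'}-3^{-c_t})^2\,m\ \ge\ 4\cdot9^{-d}m.$$

So the vector on the repeat edge has $\ell_{c_t}$-value at most $\alpha_t-4\cdot9^{-d}\varepsilon_t$. The map $L$ of that edge satisfies $\ell_{c_t-d}(Lv)=9^d\ell_{c_t}(v)$. Every other edge into $q$ maps its cone into $\mathcal B$. Therefore

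$$\alpha_{t+1}\le9^d\alpha_t-4\varepsilon_t+2\eta_t. \tag{10}$$

Put $\Psi_t=\alpha_t+2\nu_t$, so that $\Psi_0=0$. If $\Psi_t\le0$, then $\alpha_t\le0$, and (9) and (10) give $\Psi_{t+1}\le\Psi_t-2\varepsilon_t$. By induction,

$$\Psi_k\le-2\sum_{t<k}\varepsilon_t.$$

On the other hand, $c_k=r$, and $\ell_r$ is nonnegative on the cone of every edge out of $q$. So $\Psi_k\ge0$, and $\varepsilon_t=0$ for all $t<k$.

By (9), all the mass then stays on the repeat edge until time $k$, when the vectors sum to $[r,ka_q]$. This sum has $\ell_r$-value 0. Except for the exit edge $(q,r)$, each edge out of $q$ has $\ell_r>0$ on the nonzero vectors of its cone. The claim follows. ∎

*Proof of Theorem 5.1.* Suppose first that the machine accepts. Starting from mass 1 on $\mathit{start}_i$, follow its small steps, placing $\Gamma^t[c,\bar c]$ on the edge taken at time $t$. These vectors are integral and lie in the required cones. After the accepting exit, (7) permits a step to $\mathbf h_{3-i}$.

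So there is a path of configurations from $\mathbf h_1$ to $\mathbf h_2$ and back. Let $C$ be an integer bounding the total loss of each budget on this path. Insert $C$ waiting steps at $\mathbf h_1$ and $C$ at $\mathbf h_2$. Together they add $C$ to each budget. From sufficiently large budgets, the resulting round can be repeated forever. The loop is nonterminating.

Now suppose the machine rejects. Let $\mathbf s_i$ be the configuration with mass 1 on $\mathit{start}_i$ and nothing else. By integrality, the successors of $\mathbf h_i$ are exactly $\mathbf h_i$ and $\mathbf s_i$.

By (6) and Lemma 5.2, a path from $\mathbf s_i$ follows the machine move by move. If it is long enough, it reaches a configuration whose whole mass is on an edge into the sink. This configuration has no successor, since a successor would have mass 0. So the paths from $\mathbf s_i$ have bounded length.

Every configuration has finitely many successors, because $M(\mathbf v')\le\Gamma M(\mathbf v)$ and the mass bounds all coordinates. Hence the set $F_i$ of configurations reachable from $\mathbf h_i$, including $\mathbf h_i$ itself, is finite. Moreover $\mathbf h_{3-i}\notin F_i$, since otherwise waiting there would give an infinite path from $\mathbf s_i$.

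Define

$$f(\mathbf v,u_1,u_2)=\min\bigl(\{u_1+u_2\}\cup\{u_{3-i}:\mathbf v\in F_i\}\bigr),$$

and let $f$ be 0 on integer vectors that are not states. The function $f$ takes values in $\mathbb N$. It is Presburger-definable because $F_1$ and $F_2$ are finite. Consider a transition from $(\mathbf v,u_1,u_2)$.

- If $\mathbf v\notin F_1\cup F_2$, both budgets drop, and so does $f$.
- Otherwise the minimum is attained by some $u_{3-i}$ with $\mathbf v\in F_i$. This budget drops, since $\mathbf v\ne\mathbf h_{3-i}$. As $\mathbf v'\in F_i$, the value of $f$ drops as well.

Thus $f$ is a ranking function.

A decidable set as in the theorem would therefore separate the rejecting machines from the accepting ones, which is impossible. Finally, each of (b)–(e) implies termination. Each holds when such an $f$ exists, with the relation $f(\mathbf x)>f(\mathbf x')$ as witness. So each is undecidable. ∎

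## 6 Conclusions

For rational and real SLC loops, MΦRFs prove termination exactly when a transition invariant in linear arithmetic does. Over the reals, separated polynomial inequalities add no power either. In particular, the elimination algorithm of [1], which reaches the empty set exactly when an MΦRF exists, is complete for all these forms of proof. By [2], every loop with such a proof has a linear iteration bound. Over the integers, no decidable termination criterion subsumes the proofs in Presburger arithmetic.

Our results do not cover loops with initial conditions, or separated polynomial disjuncts that are well-founded only on rational states. Example 4.6 shows that loops with strict constraints would need a different template.

Several ingredients of Section 3 have precedents. Quotients by eigen-directions are used by Genaim [8] for MΦRFs of affine loops. Karimov, Ouaknine and Worrell [10] use a quotient induction, and the correspondence between finitely supported chains and polynomial runs, to decide real termination. Lemma 3.3 is a one-variable local-to-global positivity argument of the kind studied by Einsiedler, Mouat and Tuncel [7]. The step specific to our main result is the change of rates in Lemma 4.1.

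Zhao, Zhao and Gan also prove that a rational loop covered by finitely many terminating SLC loops terminates [19, Corollary 14]. Such a cover of single steps need not yield an MΦRF, because Loop (1) covers itself. Theorem 4.2 shows that a cover of the transitive closure does. For safety, Monniaux [14] has shown that the existence of polyhedral inductive invariants is undecidable for programs in linear arithmetic. Theorem 5.1 is a counterpart for termination proofs of a single integer loop.

## References

1. A. M. Ben-Amram, J. J. Doménech, S. Genaim. Multiphase-linear ranking functions and their relation to recurrent sets. arXiv:1811.07340, 2018.
2. A. M. Ben-Amram, S. Genaim. On multiphase-linear ranking functions. CAV 2017.
3. A. M. Ben-Amram, S. Genaim, J. Ouaknine, J. Worrell. Termination analysis of linear-constraint programs. *Foundations and Trends in Programming Languages* 10(1–2), 2026.
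4. P. Bergsträßer, M. Ganardi, A. W. Lin, G. Zetzsche. Ramsey quantifiers in linear arithmetics. POPL 2024.
5. A. R. Bradley, Z. Manna, H. B. Sipma. Linear ranking with reachability. CAV 2005.
6. B. Cook, A. Podelski, A. Rybalchenko. Termination proofs for systems code. PLDI 2006.
7. M. Einsiedler, R. Mouat, S. Tuncel. When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? *Monatshefte für Mathematik* 140, 2003.
8. S. Genaim. Deciding the existence of multiphase-linear ranking functions for affine loops. arXiv:2612.22710, 2026.
9. G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.
10. T. Karimov, J. Ouaknine, J. Worrell. Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770, 2026.
11. T. Karimov, J. Ouaknine, J. Worrell. Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275.
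12. J. Leike, M. Heizmann. Ranking templates for linear loops. *Logical Methods in Computer Science* 11(1), 2015.
13. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
14. D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.
15. A. Podelski, A. Rybalchenko. Transition invariants. LICS 2004.
16. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
17. C. Urban. The abstract domain of segmented ranking functions. SAS 2013.
18. Y. Wang, H. Tan. The arithmetic of nontermination in linear constraint loops. arXiv:2612.23692, 2026.
19. Y. Zhao, T. Zhao, T. Gan. On the termination of linear constraint loops. arXiv:2612.20477, 2026.
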